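# The price of an unknown step size ratio in primal-dual algorithms for structured convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Primal-dual algorithms for minimizing $f(Kx)+g(x)$ attain the optimal error $O(\|K\|D_xD_y/N)$ when their step size ratio is matched to the unknown distances $D_x,D_y$ from the starting point to the primal and dual solutions. We prove that no first-order method can find this match by itself. If $D_y/D_x$ is only known to lie in $[1/\rho,\rho]$, the best possible error in the optimal value is multiplied by $\rho(1+O(1/N))$, and a constant ratio attains it. We also characterize, up to an absolute constant, all iteration complexities attainable without knowing the two distances. The matching algorithm uses a convex combination step, which lets the ratio vary without a summability condition. Under an error bound the answer is reversed: a method with no tuned ratio converges, up to an absolute constant, at the linear rate guaranteed for the best ratio.

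**Keywords:** saddle point problem, primal-dual algorithm, step size ratio, convex combination, lower complexity bound

## 1 Introduction

Let $K:\mathcal X\to\mathcal Y$ be a linear map between Euclidean spaces, and let $g$ and $f$ be closed proper convex functions on $\mathcal X$ and $\mathcal Y$. We study
$$\min_x\ f(Kx)+g(x)\tag{1}$$
through the saddle point problem
$$\min_x\max_y\ \mathcal L(x,y):=g(x)+\langle Kx,y\rangle-f^*(y).\tag{2}$$

A primal-dual algorithm for (2) has a primal step size $\tau$ and a dual step size $\sigma$. Stability restricts their product but leaves the ratio $\beta=\sigma/\tau$ free. Chang and Yang [8], for instance, run their golden ratio primal-dual algorithm (GRPDA) with $\beta=400$, $25$ or $1$, depending on the test problem. This paper determines how much of that tuning can be left to the algorithm.

### 1.1 Notation and assumptions

We write $u=(x,y)$ and describe the ratio by the weight $\omega=\sqrt\beta$. Put
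$$\|u\|_\omega^2=\omega\|x\|^2+\omega^{-1}\|y\|^2 .$$
The dual norm is $\|\cdot\|_{1/\omega}$, and $\operatorname{dist}_\omega$ denotes distance in $\|\cdot\|_\omega$. The saddle points of (2) form the zero set $\mathcal S$ of the maximal monotone operator
$$\mathcal T(x,y)=(\partial g(x)+K^\top y)\times(\partial f^*(y)-Kx).$$

**Assumption 1.1.** The set $\mathcal S$ is nonempty, and a positive number $L\ge\|K\|$ is known.

Since $\mathcal S$ is a product of two closed convex sets, its nearest point $u^\star=(x^\star,y^\star)$ to the starting point $u_0$ does not depend on $\omega$. We set
$$D_x=\|x^\star-x_0\|,\qquad D_y=\|y^\star-y_0\|,\qquad \mathcal L^\star=\mathcal L(x^\star,y^\star).$$

### 1.2 Related algorithms

One step of the primal-dual algorithm (PDA) of Chambolle and Pock [6, 7] is
$$x^+=\operatorname{Prox}_{\tau g}(x-\tau K^\top y),\qquad y^+=\operatorname{Prox}_{\sigma f^*}\big(y+\sigma K(2x^+-x)\big).\tag{3}$$
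GRPDA replaces the extrapolation in (3) by Malitsky's convex combination of past iterates [18]. Both have ergodic error bounds of order
$$L(\omega D_x^2+D_y^2/\omega)/N.\tag{4}$$
The choice $\omega=D_y/D_x$ gives order $LD_xD_y/N$, which is optimal for known distances [20, 22]. Those lower bounds do not say whether the distances must be known.

Linesearch and local estimates remove the need to know $\|K\|$ [9, 19, 25]. The ratio is usually adjusted by balancing residuals [13, 14] or observed displacements [1]. Convergence with changing steps is then secured by summability conditions [5, 10, 16] or by monitoring an optimality measure [12]. To our knowledge, no such rule has been shown to recover the tuned bound, and no obstruction to doing so has been proved.

The closest negative results concern other models. Carmon and Hinder [4] established a price of adaptivity in stochastic convex optimization, and Cutkosky and Mhammedi [11] found trade-offs described by conjugate functions in online learning. Comparing two parameter classes is also a standard device in statistics [3]. In our setting all information is exact.

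### 1.3 Contributions

- **The ratio cannot be learned in general.** We prove a lower bound that couples the errors of one method on two problem classes (Theorem 4.1). It gives the price of an unknown ratio with its exact leading constant. It also shows that a method whose worst-case error is never more than $C$ times the constant-ratio bound is never more than about $C$ times better than that bound (Corollary 4.1).
- **All attainable complexities.** The same coupling condition is sufficient, up to a factor $8/3$ and an additive constant (Theorem 4.2). When the accuracy is not given in advance, the rate $(1+D_x^p+D_y^q)/N$ is attainable exactly when $1/p+1/q\le1$ (Theorem 4.3).
- **An algorithm with variable ratio.** The matching upper bounds come from one algorithm, whose error estimate holds for every sequence of ratios (Theorem 3.1).
- **The ratio can be learned under an error bound.** There, the multiplicative price $\rho$ becomes an additive $O(\log\rho)$ next to $\log(1/\varepsilon)$ (Theorem 5.1).

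### 1.4 Organization

Section 2 defines the error measures and oracle models. Section 3 presents the algorithm and its rate. Section 4 proves the lower bound and describes the attainable guarantees. Section 5 treats error bounds, and Section 6 concludes.

## 2 Preliminaries

We use two error measures: the error $|V-\mathcal L^\star|$ of an estimate $V$ of the optimal value, and the primal-dual gap function of [8],
$$G(x,y)=\mathcal L(x,y^\star)-\mathcal L(x^\star,y).$$
The saddle point inequalities give
$$G(x,y)\ge g(x)-g(x^\star)+\langle K^\top y^\star,x-x^\star\rangle\ge0.\tag{5}$$

A *method* knows $L$, $u_0$ and the two spaces. It makes two oracle calls per iteration and reports $(X_N,Y_N,V_N)$ after $N$ iterations. Its queries and reports may depend arbitrarily on earlier answers. We consider two models.

- **Matrix model.** The method is deterministic and knows $f$ and $g$ completely. A call returns one product with $K$ or $K^\top$.
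- **Proximal model.** The method may be randomized and knows $K$ completely. A call returns a proximal point of $g$ or $f^*$, with any step size, and the function value there.

By Moreau's decomposition, a call to $f^*$ is equivalent to a call to $f$. Both models allow every adaptive rule for $\tau$ and $\sigma$, as well as restarts and parallel trial runs.

For $r,s>0$, let $\mathcal P(r,s)$ consist of all instances, in all dimensions, with $\|K\|\le L$, $D_x\le r$ and $D_y\le s$. The worst-case errors of a method are
$$E_N(r,s)=\sup_{\mathcal P(r,s)}\mathbb E|V_N-\mathcal L^\star|,\qquad E_N^G(r,s)=\sup_{\mathcal P(r,s)}\mathbb E\,G(X_N,Y_N).$$
The method is not told $r$ or $s$.

Section 5 uses two known facts.

**Fact 2.1** (Lieder [15]). Let $R$ be a nonexpansive map on a Hilbert space with a fixed point $\hat u$, and let $u^{k+1}=\frac1{k+2}u^0+\frac{k+1}{k+2}Ru^k$. Then $\|u^k-Ru^k\|\le2\|u^0-\hat u\|/(k+1)$.

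**Fact 2.2** (Robinson [24]). If the graph of $\mathcal T$ is a finite union of polyhedra, there are $c,\delta>0$ such that $\operatorname{dist}(u,\mathcal S)\le c\|v\|$ whenever $v\in\mathcal T(u)$ and $\|v\|\le\delta$.

## 3 A primal-dual algorithm with variable ratio

### 3.1 The algorithm

The weight at iteration $n$ is the quotient $a_n/b_n$ of two nondecreasing sequences. These may be chosen using the earlier iterates.

---

**Algorithm 3.1.**

*Step 0.* Choose $u_0$ and $b_0>0$. Set $a_0=0$, $\bar x_0=x_0$, $\bar y_0=y_0$ and $n=1$.

*Step 1.* Choose positive numbers $a_n\ge a_{n-1}$ and $b_n\ge b_{n-1}$, and put
$$\theta_n=\frac{a_{n-1}}{a_n},\quad \eta_n=\frac{b_{n-1}}{b_n},\quad \tau_n=\frac{b_{n-1}}{La_n},\quad \sigma_n=\frac{a_n}{Lb_n}.$$

*Step 2.*$$\begin{aligned}
z_n&=\theta_n\bar x_{n-1}+(1-\theta_n)x_0,& x_n&=\operatorname{Prox}_{\tau_ng}(z_n-\tau_nK^\top\bar y_{n-1}),& \bar x_n&=x_n+\theta_n(x_n-\bar x_{n-1}),\\
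w_n&=\eta_n\bar y_{n-1}+(1-\eta_n)y_0,& y_n&=\operatorname{Prox}_{\sigma_nf^*}(w_n+\sigma_nK\bar x_n),& \bar y_n&=y_n+\eta_n(y_n-\bar y_{n-1}).
\end{aligned}$$

*Step 3.* Increase $n$ by one and go to Step 1.

---

The report after $N$ iterations uses the weights
$$\lambda_n=(a_{n-1}+a_n)b_{n-1}\ \ (n\le N),\qquad \mu_n=a_n(b_{n-1}+b_n)\ \ (n<N),\qquad \mu_N=a_Nb_{N-1}.$$
Both families have the same sum $W_N$. Set $X_N=\sum\lambda_nx_n/W_N$ and $Y_N=\sum\mu_ny_n/W_N$.

The proximal steps supply the subgradients
$$g_n'=\frac{z_n-x_n}{\tau_n}-K^\top\bar y_{n-1}\in\partial g(x_n),\qquad f_n'=\frac{w_n-y_n}{\sigma_n}+K\bar x_n\in\partial f^*(y_n),$$
from which we form two affine models:
$$\begin{aligned}
\underline\ell(x)&=\frac1{W_N}\Big(\sum\lambda_n\big[g(x_n)+\langle g_n',x-x_n\rangle\big]+\sum\mu_n\big[\langle Kx,y_n\rangle-f^*(y_n)\big]\Big),\\
\overline\ell(y)&=\frac1{W_N}\Big(\sum\lambda_n\big[g(x_n)+\langle Kx_n,y\rangle\big]-\sum\mu_n\big[f^*(y_n)+\langle f_n',y-y_n\rangle\big]\Big).
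\end{aligned}$$
By convexity,
$$\underline\ell(x)\le\mathcal L(x,Y_N),\qquad \overline\ell(y)\ge\mathcal L(X_N,y).\tag{6}$$
Finally, let
$$V_N=\max_y\Big\{\overline\ell(y)-\frac{Lb_N^2}{2W_N}\|y-y_0\|^2\Big\}.$$
This maximum is explicit. It needs no extra oracle call, because $Kx_n=(K\bar x_n+\theta_nK\bar x_{n-1})/(1+\theta_n)$ and $\theta_1=0$. Thus Algorithm 3.1 is a method in both models.

### 3.2 Connection with PDA and GRPDA

For constant parameters, Algorithm 3.1 is PDA with relaxation parameter $2$ (compare [7]), apart from its first step and end weights. As in GRPDA, the proximal center is a convex combination. Here the combination is formed with the starting point, and it acts only when the parameters change.

The estimate below has the form used in Nesterov's excessive gap technique [21], which also keeps two separate regularization parameters. Our recursion allows arbitrary changes in them and attains the leading constant of the lower bound in Section 4.

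### 3.3 Ergodic convergence rate

Fix $(x,y)$ and define
$$P_n=\langle g_n'+K^\top y,\,x-x_n\rangle,\qquad Q_n=\langle f_n'-Kx,\,y-y_n\rangle,$$
$$\begin{aligned}
\Psi_n^-&=\tfrac{a_n^2}2\|x-\bar x_n\|^2+\tfrac{b_n^2}2\|y-\bar y_n\|^2-a_nb_n\langle K(x-\bar x_n),y-\bar y_n\rangle,\\
\Psi_n^+&=\tfrac{a_n^2}2\|x-\bar x_n\|^2+\tfrac{b_{n-1}^2}2\|y-\bar y_{n-1}\|^2+a_nb_{n-1}\langle K(x-\bar x_n),y-\bar y_{n-1}\rangle.
\end{aligned}$$

**Lemma 3.1.** *If $L=1$, then for all $n\ge1$,*
$$\Psi_{n-1}^-+\tfrac{a_n^2-a_{n-1}^2}2\|x-x_0\|^2+(a_{n-1}+a_n)b_{n-1}P_n\ge\Psi_n^+,\tag{7}$$
$$\Psi_n^++\tfrac{b_n^2-b_{n-1}^2}2\|y-y_0\|^2+a_n(b_{n-1}+b_n)Q_n\ge\Psi_n^-,\tag{8}$$
$$\Psi_n^++\tfrac{b_n^2-b_{n-1}^2}2\|y-y_0\|^2+a_nb_{n-1}Q_n\ge0.\tag{9}$$

*Proof.* Write $\eta=\eta_n$ and
$$\xi=y-y_n,\quad A=y-\bar y_{n-1},\quad B=y-y_0,\quad k=-\sigma_nK(x-\bar x_n).$$
Step 2 gives
$$\sigma_nQ_n=\langle\xi-\eta A-(1-\eta)B+k,\ \xi\rangle,\qquad y-\bar y_n=(1+\eta)\xi-\eta A.$$
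The difference of the two sides of (8), divided by $b_n^2$, is therefore
$$\tfrac{\eta^2}2\|A\|^2-\eta\langle A,k\rangle+\tfrac{1-\eta^2}2\|B\|^2+(1+\eta)\sigma_nQ_n-\tfrac12\|y-\bar y_n\|^2-\langle y-\bar y_n,k\rangle .$$
On expansion, all terms containing $A$ or $k$ cancel. What remains is $\frac{1-\eta^2}2\|B-\xi\|^2\ge0$, which proves (8). Inequality (7) is the same calculation with the two variables exchanged and $K$ replaced by $-K^\top$.

Since $\|k\|\le\sigma_n\|x-\bar x_n\|$, the left side of (9), divided by $b_n^2$, is at least
$$\Big[\tfrac12\|k-\eta A\|^2+\eta\langle k-\eta A,\xi\rangle\Big]+(1-\eta)\Big[\tfrac12\|B\|^2-\eta\langle B,\xi\rangle\Big]+\eta\|\xi\|^2 .$$
Each bracket is at least $-\frac{\eta^2}2\|\xi\|^2$. The whole expression is thus at least $(\eta-\eta^2)\|\xi\|^2\ge0$. ∎

**Theorem 3.1.** *For all $N\ge1$ and all $(x,y)$, Algorithm 3.1 satisfies*
$$\overline\ell(y)-\underline\ell(x)\le\frac L{2W_N}\big(a_N^2\|x-x_0\|^2+b_N^2\|y-y_0\|^2\big).\tag{10}$$
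*Consequently,*
$$G(X_N,Y_N)\le\frac{L(a_N^2D_x^2+b_N^2D_y^2)}{2W_N},\qquad |V_N-\mathcal L^\star|\le\frac{L\max\{a_N^2D_x^2,\,b_N^2D_y^2\}}{2W_N}.\tag{11}$$

*Proof.* Dividing $\mathcal L$ by $L$ leaves the iterates unchanged, so we may take $L=1$. Add (7) for $n\le N$, (8) for $n<N$ and (9) for $n=N$. Since $\Psi_0^-=\frac{b_0^2}2\|y-y_0\|^2$, the sum is
$$\tfrac{a_N^2}2\|x-x_0\|^2+\tfrac{b_N^2}2\|y-y_0\|^2+\sum\lambda_nP_n+\sum\mu_nQ_n\ge0 .$$
The multiples of $\langle Kx,y\rangle$ cancel because $\sum\lambda_n=\sum\mu_n$. The last two sums then equal $W_N(\underline\ell(x)-\overline\ell(y))$, which gives (10).

The gap bound follows from (6) at $u^\star$. By (6) we also have $\underline\ell(x^\star)\le\mathcal L^\star\le\overline\ell(y^\star)$. The definition of $V_N$ and (10) give
$$\overline\ell(y^\star)-\frac{b_N^2D_y^2}{2W_N}\le V_N\le\underline\ell(x^\star)+\frac{a_N^2D_x^2}{2W_N},$$
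and the value bound follows. ∎

For a *constant weight*, meaning $a_n=\omega$ for $n\ge1$ and $b_n\equiv1$, we have $W_N=(2N-1)\omega$. Hence
$$E_N(r,s)\le\frac{L\max\{\omega r^2,\,s^2/\omega\}}{4N-2}.\tag{12}$$

**Remark 3.1.** Any positive sequence of weights $\omega_n$ can be realized. Take $a_1=\omega_1$, $b_0=b_1=1$ and
$$a_n=a_{n-1}\max\{1,\omega_n/\omega_{n-1}\},\qquad b_n=b_{n-1}\max\{1,\omega_{n-1}/\omega_n\}.$$
With $\Delta_n=|\ln(\omega_n/\omega_{n-1})|$, this gives $a_n/b_n=\omega_n$ and $a_nb_n=e^{\Delta_n}a_{n-1}b_{n-1}$. Since $W_N\ge2\sum_{n<N}a_nb_n$, the right side of (10) is, for $N\ge2$, at most
$$\frac{L\|u-u_0\|_{\omega_N}^2}{4\sum_{n<N}\exp(-\Delta_{n+1}-\dots-\Delta_N)}.$$
For weights in a compact subset of $(0,\infty)$, both errors therefore tend to zero as soon as $\Delta_n\to0$. They are $O(1/N)$ if $\Delta_n=O(1/n)$. Neither statement requires $\sum\Delta_n<\infty$.

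## 4 The limits of adaptation

### 4.1 A lower bound for two classes

The hard instances are chains whose far end is either free or fixed. If it is free, the primal variable must move and the dual starting point is optimal. If it is fixed, the roles are reversed. A method cannot tell which case holds until it has explored the whole chain.

We hide the chain by the adversarial rotations of [20] in the matrix model. In the proximal model we use random rotations with slack, as in [26].

**Theorem 4.1.** *In either model, every method satisfies, for all $N\ge1$ and $r,s,r',s'>0$,*
$$E_N(r,s')+E_N(r',s)\ge\frac{Lrs}{2N+2},\qquad E_N^G(r,s')+E_N^G(r',s)\ge\frac{Lrs}{8N+8}.\tag{13}$$

The right sides do not depend on $r'$ or $s'$, however small these are.

*Proof.* By scaling we take $L=1$, and we use $u_0=0$. For $\alpha,\nu>0$ chosen below, let
$$h(t)=\nu\max\{\alpha-t,0\}\ \text{ for the value error},\qquad h(t)=\frac{\nu}{2\alpha}(\alpha-t)^2\ \text{ for the gap}.$$
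In both cases $h\ge0$, $h(\alpha)=0$ and $h'(0)=-\nu$. We build two instances, indexed by $\chi\in\{0,1\}$.

*Matrix model.* Put $\alpha=r/\sqrt{N+1}$ and $\nu=s/(2\sqrt{N+1})$, so that $\alpha\nu=rs/(2N+2)$. For orthonormal vectors $e_0,\dots,e_{2N+1}$ in $\mathcal X=\mathcal Y=\mathbb R^{4N+2}$, define
$$g(x)=h(\langle e_0,x\rangle),\qquad f^*=0,\qquad K_\chi=\frac12\sum_{i=0}^{N-1}e_{2i+1}(e_{2i}-e_{2i+2})^\top+\frac\chi2\,e_{2N+1}e_{2N}^\top .$$
Then $\|K_\chi\|\le1$, and (1) asks to minimize $g$ subject to $K_\chi x=0$.

For $\chi=0$, the constraint makes all $\langle e_{2i},x\rangle$ equal. Hence
$$x^\star=\alpha\sum_{i=0}^Ne_{2i},\qquad y^\star=0,\qquad\mathcal L^\star=0.$$
For $\chi=1$, it makes them all zero, and the dual solutions solve $K_1^\top y=\nu e_0$. Hence
$$x^\star=0,\qquad y^\star=2\nu\sum_{i=0}^Ne_{2i+1},\qquad\mathcal L^\star=h(0).$$
The distances are $(r,0)$ and $(0,s)$, so the instances belong to $\mathcal P(r,s')$ and $\mathcal P(r',s)$.

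Fix $e_0$ in advance. When the $k$th query is made, choose $e_k$ orthogonal to $e_0,\dots,e_{k-1}$ and to the first $k$ queries. At the end, choose $e_{2N+1}$ orthogonal to the preceding vectors and all $2N$ queries. The dimension permits these choices.

The $k$th query is orthogonal to every $e_j$ with $j\ge k$. Its answer is therefore determined by $e_0,\dots,e_k$. The answer does not involve $\chi$, since every query is orthogonal to $e_{2N}$ and $e_{2N+1}$. The method thus makes the same report on both instances.

For the piecewise linear $h$, the optimal values differ by $\alpha\nu$. This proves the first bound. For the quadratic $h$, put $t=\langle e_0,X_N\rangle$. By (5), the two gaps sum to at least
$$\frac\nu{2\alpha}\big((\alpha-t)^2+t^2\big)\ge\frac{\alpha\nu}4,$$
which proves the second.

*Proximal model.* Put $m=2N$, $\alpha=r/\sqrt m$ and $\nu=s/\sqrt m$. Let $K=I$ on $\mathbb R^d$. Take a uniformly random orthonormal system $e_1,\dots,e_m$ and set $e_{m+1}=0$. For small $\delta>0$, define
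$$C_i=\{x:\langle e_i-e_{i+1},x\rangle\le\delta\}\quad(1\le i\le m),\qquad \mathbb B=\{x:\|x\|\le2r\}.$$
With $\iota$ denoting indicator functions, let
$$f=\iota_{\mathbb B}+\sum_{i\text{ odd}}\iota_{C_i},\qquad g=h(\langle e_1,\cdot\rangle)+\iota_{\mathbb B}+\sum_{i\text{ even}}\iota_{C_i},$$
where $C_m$ is included only if $\chi=1$.

For $\chi=0$, the point $\alpha\sum e_i$ minimizes both $f$ and $g$. Thus $D_x\le r$, $y^\star=0$ and $\mathcal L^\star=0$.

For $\chi=1$, the constraints imply $\langle e_1,x\rangle\le m\delta$. If $m\delta<\alpha$, every $C_i$ is active at a solution, and
$$x^\star=\delta\sum_i(m+1-i)e_i,\qquad\mathcal L^\star=h(m\delta).$$
The ball constraint is inactive at $x^\star$. The optimality condition forces the multipliers of all the $C_i$ to equal $\nu_\delta:=-h'(m\delta)\le\nu$. Therefore
$$y^\star=\nu_\delta\sum_{i\text{ odd}}(e_i-e_{i+1})=\nu_\delta e_1-\nu_\delta\sum_{i\text{ even}}(e_i-e_{i+1}).\tag{14}$$
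In particular $D_y\le s$, and $D_x\le r'$ when $\delta$ is small.

Consider an auxiliary run in which the $k$th call, viewed as a call to $f$ or $g$, is answered after deleting all $C_i$ with $i\ge k$. This run does not depend on $\chi$. By induction, its $k$th query depends only on the random seed and $e_1,\dots,e_{k-1}$.

Let $i_k\in\{k,k+1\}$ be odd if the call is to $f$ and even if it is to $g$. The returned point $o_k\in\mathbb B$ depends only on the seed and the $e_j$ with $j<i_k$. The constraints deleted from the called function involve only the $e_j$ with $j\ge i_k$.

Given the seed and $e_1,\dots,e_{i_k-1}$, each $e_j$ with $i_k\le j\le m$ is uniform on the unit sphere of a subspace of dimension at least $d-m$. The conditional mean of $\langle e_j,o_k\rangle^2$ is thus at most $4r^2/(d-m)$. By Markov's inequality and a union bound, all these inner products have absolute value at most $\delta/2$, except with probability at most
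$$\frac{16m^2r^2}{\delta^2(d-m)}.$$
Outside that event, each $o_k$ satisfies the deleted constraints. It is then the true proximal point, with the true function value, in both instances. The two true runs coincide with the auxiliary run and make the same report.

For the piecewise linear $h$, the two value errors then sum to at least $\nu(\alpha-m\delta)$.

For the quadratic $h$, put $t=\langle e_1,X_N\rangle$. By (5), the gap for $\chi=0$ is at least $h(t)$. For $\chi=1$, the gap is infinite unless $X_N\in\operatorname{dom}g$. In that case (5) and the second expression in (14) bound it below by
$$h(t)-h(m\delta)+\nu_\delta(t-m\delta)=\frac\nu{2\alpha}(t-m\delta)^2 .$$
The two gaps therefore sum to at least $\nu(\alpha-m\delta)^2/(4\alpha)$.

Take expectations, let $d\to\infty$, and then let $\delta\to0$. Since $\alpha\nu=rs/(2N)$, (13) follows. ∎

### 4.2 The exact price of an unknown ratio

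**Corollary 4.1.** *The following statements hold in either model.*

*(i) For every $\rho\ge1$,*
$$\frac\rho{4N+4}\ \le\ \inf_{\rm methods}\ \sup_{1/\rho\le s/r\le\rho}\ \frac{E_N(r,s)}{Lrs}\ \le\ \frac\rho{4N-2}.$$

*(ii) Let $B(r,s)=L\max\{\omega r^2,s^2/\omega\}/(4N+4)$. If a method satisfies $E_N\le CB$ for all $(r,s)$, then it also satisfies $E_N\ge B/C$ for all $(r,s)$.*

*Proof.* The upper bound in (i) is (12) with $\omega=1$. For the lower bound, apply (13) to the classes $\mathcal P(\rho,1)$ and $\mathcal P(1,\rho)$.

For (ii), apply (13) to $\mathcal P(r,s)$ and $\mathcal P(r',t)$, and let $r'\to0$. This yields
$$E_N(r,s)\ge\frac L{4N+4}\Big(2rt-\frac{Ct^2}\omega\Big).$$
At $t=\omega r/C$ the bracket equals $\omega r^2/C$. The term $s^2/\omega$ follows by symmetry. ∎

With $\rho=1$, part (i) determines the minimax value error for a known ratio, including its leading constant. An unknown ratio multiplies this error by $\rho(1+O(1/N))$. For the gap, the same proof gives a price of order $\rho$. In particular, no method guarantees $O(LD_xD_y/N)$ on all instances in either measure.

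**Remark 4.1.** In the matrix model $g$ is known, so $V_N=g(X_N)$ is an admissible report. The lower bound thus applies to the usual objective error in linearly constrained problems. In the proximal model the hard instances have $K=LI$, so the bound covers the choice of the penalty parameter in ADMM and the step size in Douglas–Rachford splitting.

**Remark 4.2.** The zero distances in the construction are inessential. In the matrix model take $r=s=\sqrt{\rho^2-1}$. Append to both instances one decoupled primal variable and one decoupled dual variable, each constrained to equal $1$. The distances are then exactly $(\rho,1)$ and $(1,\rho)$, and the value errors sum to at least $L(\rho^2-1)/(2N+2)$.

### 4.3 The attainable guarantees

Fix $\varepsilon>0$. A method *has complexity* $T:(0,\infty)^2\to[0,\infty]$ if $E_N(r,s)\le\varepsilon$ for every positive integer $N\ge T(r,s)$.

**Theorem 4.2.** *Suppose that $T$ is not identically infinite.*

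*(i) If some method has complexity $T$, then for all $r,s,r',s'>0$,*
$$\max\{T(r,s'),T(r',s)\}\ge\frac{Lrs}{4\varepsilon}-2 .$$

*(ii) Conversely, suppose that for all $r,s,r',s'>0$,*
$$\max\{T(r,s'),T(r',s)\}\ge\frac{2Lrs}{3\varepsilon}.\tag{15}$$
*Then Algorithm 3.1, with parameters depending only on $T$, $L$ and $\varepsilon$, has complexity $T$. It also satisfies $E_N^G(r,s)\le2\varepsilon$ for $N\ge T(r,s)$.*

*Proof.* For (i), we may assume that the maximum is finite. Apply (13) with the smallest positive integer $N$ that is at least this maximum. Then $2\varepsilon\ge Lrs/(2N+2)$, and $N$ exceeds the maximum by at most one.

For (ii), put $c=3\varepsilon/(2L)$. Let $R_n$ and $S_n$ be the suprema of the two coordinates over the set $\{T\le n\}$, with both equal to zero if the set is empty. They are nondecreasing and eventually positive. By (15), they are finite and $R_nS_n\le cn$. Define
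$$b_n=\sup_{k\ge1}R_k\min\{1,n/k\},\qquad a_n=cn/b_n\qquad(n\ge1),$$
and let $b_0=b_1$.

For $k\le n$ we have $R_kS_n\le cn$. For $k>n$ we have $(n/k)R_kS_n\le(n/k)R_kS_k\le cn$. Hence $b_n\le cn/S_n$ whenever $S_n>0$. Since $b_n$ is nondecreasing, every $b_n$ is finite and positive, and
$$b_n\ge R_n,\qquad a_n\ge S_n.$$
Also, $b_n/n$ is nonincreasing, so $a_n$ is nondecreasing. The parameters are therefore admissible, and
$$W_N\ge a_1b_1+2\sum_{n<N}a_nb_n=c(N^2-N+1)\ge\tfrac34cN^2 .$$
If $T(r,s)\le N$, then $r\le b_N$ and $s\le a_N$. On $\mathcal P(r,s)$, both $a_ND_x$ and $b_ND_y$ are then at most $cN$. By (11), the value error is at most $\frac23Lc=\varepsilon$ and the gap is at most $2\varepsilon$. ∎

By Young's inequality, (15) holds for $T=\frac{4L}{3\varepsilon}\max\{\varphi(r),\varphi^*(s)\}$, where $\varphi,\varphi^*$ are any nonnegative conjugate functions. So the dependence on one distance can be improved at the expense of the other. For powers, this does not require knowing $\varepsilon$.

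**Theorem 4.3.** *Let $p,q\in(1,\infty)$. There exist a method and a constant $C$ such that*
$$\max\{E_N(r,s),E_N^G(r,s)\}\le\frac{CL(1+r^p+s^q)}N\quad\text{whenever }N\ge C\log(2+r+s)$$
*if and only if $1/p+1/q\le1$.*

*Proof.* For necessity, apply (13) with $r=t^{1/p}$, $s=t^{1/q}$ and $r'=s'=1$, and let $N\to\infty$. This gives $t^{1/p+1/q}\le4C(2+t)$ for all $t>0$, which forces $1/p+1/q\le1$.

For sufficiency, we may decrease $q$ until $1/p+1/q=1$. A *trial* $(t,n)$ runs Algorithm 3.1 from $u_0$ for $n$ iterations with constant weight $\omega=t^{1/q-1/p}$. One further product gives the slope of $\underline\ell$, so a trial costs at most $2n$ iterations. The trial *passes* if
$$\|\nabla\underline\ell\|\le3Lt^{1/q}/n,\qquad\|\nabla\overline\ell\|\le3Lt^{1/p}/n.\tag{16}$$

Put $\Theta=\max\{1,r^p,s^q\}$. We first show that a trial passes if $t\ge\Theta$. Let $\ell(u)=\overline\ell(y)-\underline\ell(x)$ and $\zeta=\|\nabla\ell\|_{1/\omega}$. By (10), $\ell(u)\le\frac L{2n}\|u-u_0\|_\omega^2$ for all $u$. Hence, for every trial,
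$$\ell(u_0)\le-\frac{n\zeta^2}{2L}\le0.\tag{17}$$
If $t\ge\Theta$, then $\|u^\star-u_0\|_\omega\le\sqrt{2t}$, and so
$$0\le\ell(u^\star)\le-\frac{n\zeta^2}{2L}+\zeta\sqrt{2t}.$$
Thus $\zeta\le3L\sqrt t/n$, which implies (16).

Let $c=2^{\max\{p,q\}}$. The method has two phases.

1. Run the trials $(t,1)$ for $t=1,c,c^2,\dots$ until one passes, and store its result. This takes $N_1=O(\log(2+r+s))$ iterations.
2. For $n=2,4,8,\dots$, run the trial $(t,n)$. If it passes, store its result. Otherwise keep the old result and multiply $t$ by $c$.

Multiplication by $c$ at least doubles both $t^{1/p}$ and $t^{1/q}$. After each trial of the second phase, the stored models therefore satisfy (16) for the current $(t,n)$. Moreover, $t\le c\Theta$ throughout.

The method reports the stored averages and $V=\underline\ell(x_0)$. By (6) and (17),
$$-\|\nabla\overline\ell\|D_y\le V-\mathcal L^\star\le\|\nabla\underline\ell\|D_x,\qquad G\le\|\nabla\underline\ell\|D_x+\|\nabla\overline\ell\|D_y .$$
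Both errors are at most $6cL\Theta/n$, where $n$ is the length of the last completed trial. Since $N\le N_1+8n$, we have $n\ge N/16$ once $N\ge2N_1$. ∎

## 5 Learning the ratio under an error bound

The errors in Section 4 cannot be observed by the method. A residual $v=(v_x,v_y)\in\mathcal T(u)$ can be observed, and an error bound ties it to the distance from $\mathcal S$. Restarted PDA then converges linearly for each fixed ratio [2, 17], at a rate that depends on the ratio. We now compete with the best of these rates.

### 5.1 A sweep over the ratios

Our subroutine is the reflected Halpern form of PDA [17]. Let $J$ be the map (3) with $\tau=1/(2L\omega)$ and $\sigma=\omega/(2L)$. Then $J=(M+\mathcal T)^{-1}M$, where
$$M=\begin{pmatrix}\tau^{-1}I&-K^\top\\-K&\sigma^{-1}I\end{pmatrix},\qquad L\|u\|_\omega^2\le\langle u,Mu\rangle\le3L\|u\|_\omega^2 .$$
In particular, $2J-I$ is nonexpansive in the norm induced by $M$. Apply the iteration of Fact 2.1 to it from $u^0=u$, and set
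$$u'=Ju^{n-1},\qquad v'=M(u^{n-1}-u')\in\mathcal T(u').$$
We write $(u',v')=\mathcal H(u,\omega,n)$. This costs $n$ PDA steps, and Fact 2.1 gives
$$\|v'\|_{1/\omega}\le3L\operatorname{dist}_\omega(u,\mathcal S)/n.\tag{18}$$

Given tolerances $\varepsilon_x,\varepsilon_y>0$, call $v$ *small* if $\|v_x\|\le\varepsilon_x$ and $\|v_y\|\le\varepsilon_y$. Suppose we have $v_0\in\mathcal T(u_0)$ that is not small. (One PDA step from any point produces a pair in the graph of $\mathcal T$.)

Let $\kappa(\omega)\in[1,\infty]$ be the least constant such that
$$L\operatorname{dist}_\omega(u,\mathcal S)\le\kappa(\omega)\|v\|_{1/\omega}\tag{19}$$
for all $v\in\mathcal T(u)$ that are not small and satisfy $\|v\|_{1/\omega}\le2\|v_0\|_{1/\omega}$. By (18), a user who knows $\omega$ and $\kappa(\omega)$ can halve the residual every $\lceil6\kappa(\omega)\rceil$ steps.

Running all candidate ratios separately would multiply the cost by their number. Instead, we hand the current point from each ratio to its neighbor. Sharing progress between runs also underlies the restart scheme of [23].

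---

**Algorithm 5.1.**

*Step 0.* Choose an integer $m\ge0$ and set $n=1$.

*Step 1.* Perform two sweeps, one through $\omega=1,4,\dots,4^m$ and one through $\omega=1,4^{-1},\dots,4^{-m}$. Begin each with $(u,v)=(u_0,v_0)$. At each $\omega$:

- (a) If $\|v\|_{1/\omega}>\|v_0\|_{1/\omega}$, reset $(u,v)=(u_0,v_0)$.
- (b) Compute $(u',v')=\mathcal H(u,\omega,n)$. Stop if $v'$ is small.
- (c) If $\|v'\|_{1/\omega}\le\frac12\|v\|_{1/\omega}$, accept $(u,v)=(u',v')$ and repeat (b). Otherwise move to the next $\omega$.

*Step 2.* Double $n$ and go to Step 1.

---

### 5.2 Convergence results

**Theorem 5.1.** *Let $H=\lceil\log_2(\|v_0\|/\min\{\varepsilon_x,\varepsilon_y\})\rceil$. Algorithm 5.1 always stops, and its total number of PDA steps is at most*
$$96\,(H+3m)\inf_{4^{-m}\le\omega\le4^m}\kappa(\omega).$$

*Proof.* Consider one sweep. Moving to the next weight multiplies the current residual norm by at most $2$. A reset decreases it, and an acceptance at least halves it. The stored residual is never small. After $k$ acceptances, therefore,
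$$2^{-m}\min\{\varepsilon_x,\varepsilon_y\}<\|v\|_{1/\omega}\le2^{m-k}\|v_0\| .$$
Hence $k\le H+2m-1$. At most $m+1$ calls do not end in an acceptance, so the sweep costs at most $n(H+3m)$ steps.

By (18), the first call of a sweep returns $\|v'\|\le3L\operatorname{dist}(u_0,\mathcal S)/n$. The algorithm thus stops when $n$ is large enough.

Now fix $\omega$ in the stated range with $\kappa(\omega)<\infty$, and choose a grid weight $\hat\omega$ within a factor $2$ of it. The corresponding norms differ by a factor of at most $\sqrt2$.

While a sweep is at $\hat\omega$, we have $\|v\|_{1/\hat\omega}\le\|v_0\|_{1/\hat\omega}$. So (19) applies and gives
$$L\operatorname{dist}_{\hat\omega}(u,\mathcal S)\le2\kappa(\omega)\|v\|_{1/\hat\omega}.$$
If $n\ge12\kappa(\omega)$, (18) shows that the test in (c) cannot fail at $\hat\omega$. The algorithm then stops there or earlier.

The last value of $n$ is thus less than $24\kappa(\omega)$. Summing over the two sweeps and the powers of two proves the bound. ∎

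Letting the range grow removes the parameter $m$. Define
$$\kappa_{\rm loc}=\inf_{\omega>0}\ \max\Big\{1,\ \lim_{\delta\downarrow0}\ \sup_{v\in\mathcal T(u),\ 0<\|v\|\le\delta}\frac{L\operatorname{dist}_\omega(u,\mathcal S)}{\|v\|_{1/\omega}}\Big\}.$$
By Fact 2.2, this is finite for linear programs. It is also finite for the three problem classes tested in [8]: LASSO, nonnegative least squares and matrix games.

**Corollary 5.1.** *For $k=1,2,\dots$, run Algorithm 5.1 from the preceding output with $m=k$ and $\varepsilon_x=\varepsilon_y=2^{-2^k}$, skipping a stage whose tolerance is already met. Let $N(\varepsilon)$ be the number of steps needed to bring both residual norms to at most $\varepsilon$. Then*
$$\limsup_{\varepsilon\downarrow0}\frac{N(\varepsilon)}{\log_2(1/\varepsilon)}\le192\,\kappa_{\rm loc}.$$

*Proof.* Assume $\kappa_{\rm loc}<\kappa'<\infty$, and choose $\omega$ whose local constant is less than $\kappa'$. Every stage terminates. For all large $k$, the weight $\omega$ lies in the range, $\kappa(\omega)\le\kappa'$, and $H\le2^{k-1}+1$. By Theorem 5.1, the first $k$ stages cost at most $96\kappa'2^k(1+o(1))$ steps. The first stage with tolerance at most $\varepsilon$ has $2^k<2\log_2(1/\varepsilon)$. Now let $\kappa'\downarrow\kappa_{\rm loc}$. ∎

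**Remark 5.1.** Suppose that $g$ and $f^*$ are strongly convex with moduli $\gamma_1$ and $\gamma_2$. For $\omega=\sqrt{\gamma_1/\gamma_2}$, the operator $\mathcal T$ is $\sqrt{\gamma_1\gamma_2}$-strongly monotone in $\|\cdot\|_\omega$. Hence $\kappa_{\rm loc}\le\max\{1,L/\sqrt{\gamma_1\gamma_2}\}$. Corollary 5.1 then recovers the order of the tuned linear rate of [6] without using either modulus.

## 6 Conclusions

For general convex problems, the step size ratio carries information that a first-order method cannot recover in time to use it. In terms of the optimal value or the primal-dual gap, an uncertainty of a factor $\rho$ in $D_y/D_x$ costs a factor of order $\rho$. Varying the ratio can only trade the dependence on one distance against the other, and Algorithm 3.1 realizes every possible trade up to a constant. Under an error bound, the best ratio can be matched at an additive logarithmic cost.

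The lower bounds are worst-case statements in high dimension, so they do not rule out gains from adaptive rules on particular problems. Three questions remain open: the exact constant in Theorem 4.2, the lower bound for randomized methods in the matrix model, and the corresponding theory for diagonal preconditioners.
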